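# How Many Examples Does Greedy Learning of Relevant Features Need? — Sharp Thresholds and Exact Success Exponents —

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy set cover heuristic is a standard method for finding the $d$ relevant variables of an $n$-ary Boolean concept from uniform random examples. Arpe and Reischuk proved that it succeeds for *Fourier-accessible* concepts, using a sample of size $O(64^d\,d\log n)$. We determine its worst-case sample complexity including the leading constant: $(\frac12+o(1))\,4^d\ln n$ examples are sufficient and necessary if $d\to\infty$ and $d=n^{o(1)}$. For individual concepts, we express the constant in front of $\ln n$ by a variational formula. We also determine the order of the success probability for *every* fixed concept $f$. From logarithmically many examples on, it is $\Theta(n^{-\kappa(f)})$, where the integer $\kappa(f)$ can be read off the Fourier support of $f$. The concepts with $\kappa(f)=0$ are those with the merged-staircase property. This class is strictly larger than the class of Fourier-accessible concepts, so our results also correct the earlier characterization.

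**Keywords:** greedy algorithms, relevant features, juntas, sample complexity, Fourier spectrum

## 1 Introduction

A greedy algorithm on random data can go wrong for two reasons. Its selection rule may be unable to recognize a good choice, or it may be able to do so but be misled by sampling error. A complete analysis has to say which inputs suffer from the first problem, how often the algorithm overcomes it by chance, and how much data removes the second problem.

We study these questions for *relevant feature selection*. An unknown concept $f:\{0,1\}^n\to\{0,1\}$ depends on $d$ of its variables, which are to be found from $m$ uniformly distributed examples. Almuallim and Dietterich [4] and Akutsu and Bao [2] treated this task as a SET COVER problem. The resulting algorithm, GREEDY, repeatedly selects the variable that distinguishes the most pairs of differently labeled examples not yet distinguished.

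Akutsu, Miyano, and Kuhara [3] proved that GREEDY succeeds for monomials. Fukagawa and Akutsu [9] did so for all concepts that are correlated with each of their relevant variables. Our starting point is the work of Arpe and Reischuk [6]; see [5] for an extension to noisy data. They proved success for all *Fourier-accessible* concepts, and their proof needs on the order of $2^{6d}(d\ln n+\ln(1/\delta))$ examples for error probability $\delta$. For all other concepts, they stated the upper bound $d^2/(n-d)$ on the success probability.

Later work has concentrated on other learning algorithms. Abbe, Boix-Adserà, and Misiakiewicz [1] introduced the *merged-staircase property* to analyze neural networks. Tan, Klusowski, and Balasubramanian [13] showed that this property is necessary, and for generic coefficients sufficient, for greedy regression trees to learn from $O(\log n)$ examples. They also gave a lower bound that is inversely proportional to the squared distance of the target from the functions without the property. Syrgkanis and Zampetakis [12] analyzed trees that use one variable per level, with $\tilde O(2^d\log n/\beta^2)$ examples when relevant variables have an advantage $\beta$. For one-round selection in linear models, tight bounds are due to Genovese, Jin, and Wasserman [10] and Banihashem, Hajiaghayi, and Springer [7]. To our knowledge, the sample complexity of GREEDY has not been determined before, even up to factors polynomial in $d$.

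Our main result determines it up to a factor $1+o(1)$. For every merged-staircase concept, GREEDY outputs exactly the relevant variables with probability at least $1-\delta$ if
$$m\;\ge\;4^d\Bigl(\sqrt{\tfrac12\ln n}+7\sqrt{\ln(8d/\delta)}\Bigr)^2 .$$
This is $O(4^d\ln(n/\delta))$ for all parameters. A matching lower bound shows that the leading term $\frac12 4^d\ln n$ is optimal, even for the class of Fukagawa and Akutsu.

We then turn to individual concepts. For a fixed merged-staircase concept $f$ we give explicit constants $\theta^-(f)\le\theta^+(f)$ such that GREEDY fails below $\theta^-(f)\ln n$ examples and succeeds above $\theta^+(f)\ln n$ examples. The two constants can differ only because of exact ties between relevant variables. For large $d$, both are asymptotic to $2^{3d/2}$ for monomials, to $\pi d$ for majority, and to $2^d/\ln d$ for almost all concepts.

Finally, we replace the dichotomy between success and failure by an exact exponent. The *seed number* $\kappa(f)$ is the least number of variables that must be given in advance so that all others can be reached one at a time through the Fourier support. For fixed $f$ and $m\ge C_f\ln n$, GREEDY succeeds with probability $\Theta(n^{-\kappa(f)})$. The case $\kappa(f)=0$ is the merged-staircase property. We exhibit a concept on five variables that has this property without being Fourier-accessible. Hence the negative statement of [6, Theorem 5.2] does not hold for the class defined there.

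Section 2 fixes the notation and introduces the seed number. Section 3 describes GREEDY in terms of scores, and Section 4 proves two lemmas about these scores. The main results are stated and proved in Section 5. Section 6 discusses other selection rules and open problems.

## 2 Preliminaries

We identify variables with their indices in $[n]$. The set of variables on which $f$ depends is $\mathrm{rel}(f)$, and $d=|\mathrm{rel}(f)|\ge1$ throughout. A *sample* consists of examples $(x^k,y^k)$, $k\in[m]$, with independent uniform $x^k\in\{0,1\}^n$ and *labels* $y^k=f(x^k)$. The *column* of variable $i$ is $(x^k_i)_{k\in[m]}$. When we call $f$ *fixed*, we mean that $n$ grows by the addition of irrelevant variables.

Put $z_i=(-1)^{x_i}$ and $\hat f(I)=\mathbb E[f(x)\prod_{i\in I}z_i]$. The *Fourier support* of $f$ consists of the sets $I$ with $\hat f(I)\neq0$. Their union is $\mathrm{rel}(f)$.

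We use three standard estimates.

**Fact 2.1 (Chernoff bound).** A binomial random variable $X$ with mean $\mu$ satisfies $\Pr[|X-\mu|>\mu/5]\le2e^{-\mu/75}$ and $\Pr[X<\mu/2]\le e^{-\mu/8}$.

**Fact 2.2 (diagonal case of [11, Theorem 2.1]).** Let $X=(X_v)$ have independent coordinates with $\mathbb Ee^{\lambda X_v}\le e^{\lambda^2m_v/2}$ for all real $\lambda$. For $t>0$, with probability at least $1-e^{-t}$, the Euclidean norm satisfies
$$\|X\|\le\sqrt{\textstyle\sum_vm_v}+\sqrt{2t\max_vm_v}.$$

By Hoeffding's lemma, the hypothesis holds if $X_v$ is a sum of $m_v$ independent $\pm1$-valued variables minus its mean.

For $a\in[0,1]$, let
$$\phi(a)=\tfrac{1+a}2\ln(1+a)+\tfrac{1-a}2\ln(1-a)=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)} .$$
The series shows that $\frac{a^2}2\le\phi(a)\le\frac{a^2}2(1+\frac{a^2}2)$.

**Fact 2.3 (method of types [8, Section 11.1]).** A sum of $k\ge1$ independent uniform signs takes each of its possible values $w$ with probability between $(k+1)^{-2}e^{-k\phi(|w|/k)}$ and $e^{-k\phi(|w|/k)}$.

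**Definition 2.1 (gain, closed set).** For $R\subseteq[n]$ and $i\notin R$, the *gain* of $i$ at $R$ is
$$\gamma(R,i)=2^{-|R|}\sum_{I\subseteq R}\hat f(I\cup\{i\})^2 .$$
The set $R$ is *closed* if $\gamma(R,i)=0$ for all $i\notin R$.

Thus $R$ is closed if and only if no set of the Fourier support has exactly one element outside $R$. Intersections of closed sets are closed, so each set $R$ has a smallest closed superset $\mathrm{cl}(R)$. It is obtained by repeatedly adding variables of positive gain. The set $\mathrm{rel}(f)$ is closed.

**Definition 2.2 (seed number).** The *seed number* of $f$ is
$$\kappa(f)=\min\{|Q| : Q\subseteq \mathrm{rel}(f),\ \mathrm{cl}(Q)=\mathrm{rel}(f)\}.$$

We have $\kappa(f)=0$ if and only if no proper subset of $\mathrm{rel}(f)$ is closed. Equivalently, the Fourier support can be ordered so that each set has at most one element outside the union of its predecessors. This is the *merged-staircase property* of [1]. At the other extreme, the parity of $d$ variables has seed number $d-1$.

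In [6], $f$ is called *Fourier-accessible* if each relevant variable belongs to a member of a chain $I_1\subset\dots\subset I_s$ in the Fourier support with $|I_j|=j$. Every such chain lies in $\mathrm{cl}(\emptyset)$, so these concepts have $\kappa(f)=0$. The converse is false.

**Example 2.1.** Let $f(x)=x_1$ if $x_1=x_2$, let $f(x)=x_3$ if $x_5=x_1\ne x_2$, and let $f(x)=x_4$ if $x_5=x_2\neq x_1$. Then
$$1-2f=\tfrac12(z_1+z_2)+\tfrac14(1-z_1z_2)(z_3+z_4)+\tfrac14(z_1-z_2)(z_3-z_4)z_5 .$$
The support contains $\{1\},\dots,\{4\}$ and $\{1,3,5\}$, so $\kappa(f)=0$. It contains neither $\{5\}$ nor any set of size two, so $f$ is not Fourier-accessible.

The next lemma relates gains to restrictions of $f$.

**Lemma 2.1.** *Let $|R|=s$ and $i\notin R$. For $v\in\{0,1\}^R$, put $g_v=\mathbb E[f(x)z_i\mid x_R=v]$.*

*(a) $\gamma(R,i)=4^{-s}\sum_vg_v^2$.*

*(b) If $\gamma(R,i)=0$, then $x_i$ is independent of $(x_R,f(x))$.*

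*(c) If $R\subseteq\mathrm{rel}(f)$ and $\gamma(R,i)>0$, then $|g_v|\ge2^{s-d}$ for some $v$. In particular, $\gamma(R,i)\ge4^{-d}$.*

*Proof.* The function $v\mapsto g_v$ has the Fourier coefficients $\hat f(I\cup\{i\})$, $I\subseteq R$. Parseval's identity gives (a). Since $\mathbb E[z_i\mid x_R=v]=0$,
$$2^{-s}g_v=\mathbb E[z_i\mathbf 1\{x_R=v,\,f=1\}]=-\mathbb E[z_i\mathbf 1\{x_R=v,\,f=0\}],\tag{1}$$
which gives (b). In (c), the variable $i$ is relevant, so each $g_v$ is an average of $2^{d-s}$ integers. By (a), one of these averages is nonzero. □

## 3 Set Cover, Scores, and the Greedy Algorithm

An *edge* of the sample is a pair $\{k,\ell\}$ with $y^k\ne y^\ell$. Variable $i$ *covers* it if $x_i^k\ne x_i^\ell$.

```
GREEDY
1: R ← ∅
2: while some edge is not covered by R do
3:    choose i covering the most uncovered edges (ties uniformly at random)
4:    R ← R ∪ {i}
5: output R
```

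**Definition 3.1 ($\lambda$-success [6]).** For $\lambda\ge1$, GREEDY is *$\lambda$-successful* if its output contains $\mathrm{rel}(f)$ and has at most $\lambda d$ elements. It *succeeds* if its output equals $\mathrm{rel}(f)$.

Fix $R$ and $i\notin R$. For $v\in\{0,1\}^R$ and $b\in\{0,1\}$, let $m_{vb}$ be the number of examples with $x_R^k=v$ and $y^k=b$. Let $Z_{vb}$ be the sum of $z_i^k$ over these examples. The *score* of $i$ at $R$ is
$$T(R,i)=-m^{-2}\sum_vZ_{v0}Z_{v1}.$$

**Lemma 3.1.** *The number of edges covered by $i$ but not by $R$ is $\frac12\sum_vm_{v0}m_{v1}+\frac12m^2\,T(R,i)$.*

*Proof.* The edges not covered by $R$ are those with $x^k_R=x^\ell_R$. Sum $\frac12(1-z_i^kz_i^\ell)$ over them. □

Hence GREEDY maximizes the score. To model ties, draw independent uniform *priorities* $\xi_{i,s}\in[0,1]$. The *key* of $i$ at $R$ is the pair $(T(R,i),\xi_{i,|R|})$, and keys are ordered lexicographically.

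For $W\subseteq[n]$, the *run on $W$* starts with $R=\emptyset$ and in each round adds the variable of $W\setminus R$ with the largest key, until $R=W$. The output of GREEDY is the shortest initial segment of the run on $[n]$ that covers all edges.

**Lemma 3.2.** *(a) If the first $t$ selections of the run on $W$ lie in $W'\subseteq W$, then the run on $W'$ makes the same first $t$ selections.*

*(b) If every assignment to $\mathrm{rel}(f)$ occurs in the sample and the first $d$ selections of the run on $[n]$ are relevant, then GREEDY succeeds.*

*Proof.* Part (a) follows by induction on the rounds. For (b), note that $\mathrm{rel}(f)$ covers all edges. For each relevant $i$, the sample contains an edge that is covered by no other relevant variable. So GREEDY stops after exactly $d$ rounds. □

## 4 Two Lemmas on Scores

The first lemma separates variables of positive gain from variables of zero gain. The proof in [6] estimates edge counts up to an additive error smaller than the gain. We instead write the score as a difference of two squared norms and estimate the norms. For these, an error of the order of the *square root* of the gain can be tolerated. Put
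$$M(d,n,\delta)=4^d\Bigl(\sqrt{\tfrac12\ln n}+7\sqrt{\ln(8d/\delta)}\Bigr)^2 .$$

**Lemma 4.1.** *Let $f$ be any concept, $0<\delta<1$, and $m\ge M(d,n,\delta)$. With probability at least $1-\delta$, both of the following hold.*

*(a) Every assignment to $\mathrm{rel}(f)$ occurs in the sample.*

*(b) For all $R\subsetneq\mathrm{rel}(f)$ and $i,j\in[n]\setminus R$ with $\gamma(R,i)>0=\gamma(R,j)$, we have $T(R,i)>T(R,j)$.*

*Proof.* Let $L=\ln(8d/\delta)>1$. For $R\subseteq\mathrm{rel}(f)$ of size $s$, write $m_v=m_{v0}+m_{v1}$. Put $\eta=0$ if $s=0$ and $\eta=1/5$ otherwise. We first require
$$(1-\eta)2^{-s}m\le m_v\le(1+\eta)2^{-s}m\qquad\text{for all }R\subseteq \mathrm{rel}(f)\text{ and all }v.\tag{2}$$
There are $3^d$ pairs $(R,v)$, and $2^{-d}m\ge49\cdot2^dL\ge98dL$. By Fact 2.1, (2) fails with probability at most $2(3e^{-1.3L})^d\le6(\delta/8)^{1.3}<\delta/2$. Clearly, (2) implies (a).

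For $i\notin R$, define the vectors $U^i=(Z_{v1}-Z_{v0})_v$ and $V^i=(Z_{v1}+Z_{v0})_v$. Then
$$4m^2\,T(R,i)=\|U^i\|^2-\|V^i\|^2.\tag{3}$$
Condition on the columns in $R$. Each of the two vectors then has independent coordinates, and coordinate $v$ is a sum of $m_v$ independent $\pm1$-valued variables. The mean of $V^i$ is zero. The mean of $U^i$ is $\mu^i=(2m_vg_v)_v$, which vanishes if $\gamma(R,i)=0$.

Let $t_s=(s+1)L$ and $r(t)=\sqrt m+\sqrt{2t\max_vm_v}$. For all $R\subsetneq \mathrm{rel}(f)$ we require
$$\begin{aligned}\|U^i-\mu^i\|\le r(t_s),\quad\|V^i\|\le r(t_s)&\qquad\text{if }\gamma(R,i)>0,\\ \|U^j\|\le r(t_s+\ln n)&\qquad\text{if }\gamma(R,j)=0.\end{aligned}\tag{4}$$
There are at most $d^s$ sets of size $s$, each with at most $d$ choices of $i$ and $n$ choices of $j$. By Fact 2.2, (4) fails with probability at most
$$\sum_{s\ge0}d^s(2d+1)e^{-t_s}\le3\sum_{s\ge0}(\delta/8)^{s+1}<\delta/2 .$$

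Assume (2) and (4), and let $R,i,j$ be as in (b). The number $\rho=(1+\eta)2^{-s}$ satisfies $\rho\le(1-\eta)^2$ and $\rho t_s\le1.2L$. By Lemma 2.1(c) and the bound on $m$,
$$\|\mu^i\|\ge(1-\eta)2^{1-d}m\ge(1-\eta)\sqrt m\,\bigl(\sqrt{2\ln n}+14\sqrt L\bigr)\ge\sqrt m\,\bigl(\sqrt{2\rho\ln n}+11\sqrt L\bigr).$$
On the other hand,
$$2r(t_s)+r(t_s+\ln n)\le\sqrt m\,\bigl(3+3\sqrt{2.4L}+\sqrt{2\rho\ln n}\bigr)<\sqrt m\,\bigl(\sqrt{2\rho\ln n}+8\sqrt L\bigr).$$
Therefore $\|U^i\|>\|V^i\|+\|U^j\|$. By (3), $4m^2T(R,i)>\|U^j\|^2\ge4m^2T(R,j)$. □

The second lemma gives the exponential rate of the probability that an irrelevant variable matches the best relevant one. For $R\subsetneq\mathrm{rel}(f)$, let $p_{vb}=\Pr[x_R=v,\,f(x)=b]$ and $\gamma(R)=\max_{i\notin R}\gamma(R,i)$. For arrays $a=(a_{vb})$ with entries in $[0,1]$, put
$$B(a)=\sum_vp_{v0}p_{v1}a_{v0}a_{v1},\qquad\Phi(a)=\sum_{v,b}p_{vb}\,\phi(a_{vb}),$$
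and define
$$J(R)=\min\{\Phi(a): B(a)\ge\gamma(R)\}.\tag{5}$$
By (1), $2^{-|R|}|g_v|\le\min(p_{v0},p_{v1})$. Hence $\gamma(R)\le B(\mathbf 1)$ for the all-ones array $\mathbf 1$, and the minimum exists. It is positive whenever $\gamma(R)>0$.

Call the relevant columns *typical* if, for all $R\subseteq\mathrm{rel}(f)$, all $v,b$, and all $i\in\mathrm{rel}(f)\setminus R$,
$$|m_{vb}/m-p_{vb}|\le m^{-1/3}\qquad\text{and}\qquad|T(R,i)-\gamma(R,i)|\le m^{-1/3}.$$
For fixed $f$ and $m\to\infty$, this has probability $1-o(1)$. Indeed, by Chebyshev's inequality, the finitely many averages $m_{vb}/m$ and $Z_{vb}/m$ are within $m^{-2/5}$ of their means with probability $1-o(1)$. Now apply (1) and Lemma 2.1(a).

**Lemma 4.2.** *Fix $f$ and $R\subsetneq\mathrm{rel}(f)$, and let $j$ be irrelevant. Let $q_R$ be the conditional probability, given the relevant columns, that*
$$T(R,j)\ge\max_{i\in\mathrm{rel}(f)\setminus R}T(R,i).$$
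*Then $q_R=e^{-m(J(R)+o(1))}$ as $m\to\infty$, uniformly over typical relevant columns.*

*Proof.* Given the relevant columns, the sums $Z_{vb}$ belonging to $j$ are independent sums of $m_{vb}$ uniform signs. Put $a_{vb}=|Z_{vb}|/m_{vb}$, with $a_{vb}=0$ if $m_{vb}=0$. The array $Z$ has $e^{o(m)}$ possible values. By Fact 2.3 and typicality, each has probability $e^{-m(\Phi(a)+o(1))}$. Moreover, $T(R,j)\le B(a)+o(1)$, with equality if $Z_{v0}\le0\le Z_{v1}$ for all $v$. The best relevant score is $\gamma(R)+o(1)$.

The event in question thus forces $B(a)\ge\gamma(R)-o(1)$. By compactness and continuity, this implies $\Phi(a)\ge J(R)-o(1)$. The upper bound on $q_R$ follows.

For the lower bound, suppose first that $\gamma(R)<B(\mathbf 1)$. Let $a$ attain the minimum in (5), fix $0<\epsilon<1$, and put $a'=(1-\epsilon)a+\epsilon\mathbf 1$. Then
$$B(a')\ge(1-\epsilon^2)B(a)+\epsilon^2B(\mathbf 1)>\gamma(R).$$
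Take a possible value of $Z$ with $Z_{v0}=-a'_{v0}m_{v0}+O(1)$ and $Z_{v1}=a'_{v1}m_{v1}+O(1)$. For large $m$ it belongs to the event, so $q_R\ge e^{-m(\Phi(a')+o(1))}$. Now let $\epsilon\to0$.

Suppose finally that $\gamma(R)=B(\mathbf 1)$. Call $v$ *mixed* if $p_{v0}p_{v1}>0$. The minimum in (5) is attained by the array that is $1$ on mixed $v$ and $0$ elsewhere. Take $Z_{v0}=-m_{v0}$ and $Z_{v1}=m_{v1}$ for mixed $v$, and $|Z_{vb}|\le1$ elsewhere. This value has probability $e^{-m(J(R)+o(1))}$. It makes $j$ cover all edges not covered by $R$, so it belongs to the event. □

## 5 Analysis of Greedy

### 5.1 Greedy Succeeds from $\frac12 4^d\ln n$ Examples, and not from Fewer

**Theorem 5.1.** *Let $\kappa(f)=0$ and $0<\delta<1$. Given a sample of size*
$$m\ge4^d\Bigl(\sqrt{\tfrac12\ln n}+7\sqrt{\ln(8d/\delta)}\Bigr)^2,$$
*GREEDY outputs exactly $\mathrm{rel}(f)$ with probability at least $1-\delta$.*

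*Proof.* Assume the conclusions of Lemma 4.1. As long as the current set $R$ is a proper subset of $\mathrm{rel}(f)$, it is not closed, so some variable has positive gain. By Lemma 4.1(b), the selected variable has positive gain and is therefore relevant. Lemma 3.2(b) completes the proof. □

In particular, GREEDY succeeds for the concept of Example 2.1, contrary to [6, Theorem 5.2]. The proof of [6, Lemma 5.1(a)] assumes that $\hat f(I\cup\{i\})=0$ whenever all variables in $I$ are reached by chains and $i$ is not. In the example this fails for $I=\{1,3\}$ and $i=5$. The proof of the positive result in [6] is unaffected, and in fact it uses only that $\kappa(f)=0$.

For the lower bound, consider
$$f_d=x_1\oplus\dots\oplus x_d\oplus(x_1\wedge\dots\wedge x_d),\qquad d\ge3 .$$
It differs from parity at one assignment. Hence $|\hat f_d(\{i\})|=2^{-d}$ for all $i\in[d]$, and $\Pr[f_d=1]=\frac12\pm2^{-d}$. In particular, $f_d$ is Fourier-accessible and belongs to the class of [9].

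**Theorem 5.2.** *Let $d\ge3$, $0<\delta<1$, and $n-d+1>d/\delta$. If*
$$m\le\tfrac12(2^d-4)^2\Bigl(\sqrt{\ln(n-d+1)}-\sqrt{\ln(d/\delta)}\Bigr)^2,$$
*then GREEDY succeeds for $f_d$ with probability at most $\delta$.*

*Proof.* For $i\in[d]$, let $A$ be the event that the key of $i$ at $\emptyset$ exceeds the keys of all irrelevant variables. By a union bound over $i$, it suffices to show $\Pr[A]\le\delta/d$. We use a change of measure.

Let $P$ be the joint law of the labels, column $i$, the irrelevant columns, and the priorities. Let $P_0$ be the law obtained by replacing column $i$ with an independent uniform column. By symmetry, $P_0(A)=e^{-\Lambda}$, where $\Lambda=\ln(n-d+1)$.

Define $h_b$ by $\tanh h_b=\mathbb E[z_i\mid f_d=b]$. This expectation has absolute value $2^{-d}/\Pr[f_d=b]\le1/(2^{d-1}-1)$. Since $\operatorname{artanh}\beta\le\beta/(1-\beta)$ for $0\le\beta<1$, we get $|h_b|\le h:=2/(2^d-4)$. The density of $P$ with respect to $P_0$ is
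$$D=\prod_{k\in[m]}\frac{\exp(h_{y^k}z_i^k)}{\cosh h_{y^k}}.$$
The function $t\mapsto t^2/2-\ln\cosh t$ is convex and vanishes at $0$. For $\alpha>1$, this yields $\cosh(\alpha t)/\cosh^\alpha t\le e^{\alpha(\alpha-1)t^2/2}$. Conditioning on the labels, we obtain $\mathbb E_{P_0}D^\alpha\le e^{\alpha(\alpha-1)mh^2/2}$.

Put $u=\sqrt\Lambda-\sqrt{\ln(d/\delta)}>0$. The hypothesis on $m$ says that $mh^2/2\le u^2$. Hölder's inequality with $\alpha=\sqrt\Lambda/u$ gives
$$P(A)\le P_0(A)^{1-1/\alpha}\,(\mathbb E_{P_0}D^\alpha)^{1/\alpha}\le e^{-(1-1/\alpha)\Lambda+(\alpha-1)u^2}=e^{-(\sqrt\Lambda-u)^2}=\delta/d.\qquad\square$$

Taking $\delta=1/d$ in both theorems yields the worst-case threshold.

**Corollary 5.1.** *Fix $\epsilon>0$, and let $d\to\infty$ with $\ln d=o(\ln n)$. If $m\ge(\frac12+\epsilon)4^d\ln n$, the success probability of GREEDY tends to $1$, uniformly over all concepts with $\kappa(f)=0$. If $m\le(\frac12-\epsilon)4^d\ln n$, it tends to $0$ for $f_d$.*

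### 5.2 The Threshold of an Individual Concept

Let $\kappa(f)=0$. An ordering $\sigma=(i_1,\dots,i_d)$ of $\mathrm{rel}(f)$, with prefixes $R_s=\{i_1,\dots,i_s\}$, is *greedy* if $\gamma(R_s,i_{s+1})=\gamma(R_s)$ for all $0\le s<d$. Put
$$\theta(\sigma)=\max_{0\le s<d}\frac1{J(R_s)} .$$
Let $\theta^-(f)$ and $\theta^+(f)$ be the minimum and the maximum of $\theta(\sigma)$ over all greedy orderings. They coincide, for instance, if the greedy ordering is unique or if $f$ is symmetric in its relevant variables.

**Theorem 5.3.** *Fix $f$ with $\kappa(f)=0$, and let $n\to\infty$ and $m=m(n)$. The success probability of GREEDY tends to $1$ if $\liminf m/\ln n>\theta^+(f)$. It tends to $0$ if $\limsup m/\ln n<\theta^-(f)$.*

*Proof.* Suppose first that $m\to\infty$, and condition on typical relevant columns. For large $m$, the run on $\mathrm{rel}(f)$ then produces a greedy ordering $\sigma$, whatever the priorities are. Also, every assignment to $\mathrm{rel}(f)$ occurs in the sample.

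Let $\liminf m/\ln n>\theta^+(f)$. By Lemma 4.2, $nq_R\to0$ for each proper prefix $R$ of each greedy ordering. With probability $1-o(1)$, no irrelevant variable reaches the best relevant score at any of these sets. The run on $[n]$ then begins with $\sigma$, and Lemma 3.2(b) applies.

Let $\limsup m/\ln n<\theta^-(f)$. If GREEDY succeeds, it follows $\sigma$ by Lemma 3.2(a). So there is a set $R\subsetneq\mathrm{rel}(f)$ with $J(R)\le1/\theta^-(f)$ at which a relevant variable has the largest key.

Fix any $R$ with $J(R)\le1/\theta^-(f)$, and let $X$ be the number of irrelevant variables that reach the best relevant score at $R$. It is binomial with mean $(n-d)q_R$, which tends to infinity by Lemma 4.2. Given the whole sample, a relevant variable has the largest key at $R$ with probability at most $d/(X+1)$. The expectation of this bound tends to $0$. A union bound over $R$ proves the claim.

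If $m$ is bounded, the last argument applies with $R=\emptyset$, because $q_\emptyset\ge2^{-m}$ for all relevant columns. The general case follows by passing to subsequences. □

We now evaluate the constants for several classes.

**Corollary 5.2.** *(a) Every $f$ with $\kappa(f)=0$ has $\theta^+(f)\le\frac124^d$. For every $d\ge3$, $\theta^-(f_d)\ge\frac124^d-3$.*

*Moreover, as $d\to\infty$, both $\theta^-(f)$ and $\theta^+(f)$ equal*

*(b) $(1+o(1))\,2^{3d/2}$ if $f$ is a conjunction of $d$ literals;*

*(c) $(1+o(1))\,\pi d$ if $f$ is the majority of $d$ variables, $d$ odd;*

*(d) $(1+o(1))\,2^d/\ln d$ for a fraction $1-o(1)$ of all functions of $d$ variables.*

*Proof.* Since $\phi(a)\ge a^2/2$, we have $\Phi(a)\ge\sum_v\sqrt{p_{v0}p_{v1}}\,a_{v0}a_{v1}$. Hence
$$J(R)\ge\frac{\gamma(R)}{\max_v\sqrt{p_{v0}p_{v1}}}\ge2^{|R|+1}\gamma(R)\ge2\max_{i\notin R}\hat f(\{i\})^2.\tag{6}$$
For $R=\emptyset$, write $p_b=\Pr[f=b]$, $\nu=\sqrt{p_0p_1}$, and $\omega=\gamma(\emptyset)/(\nu\min(p_0,p_1))$. If $\omega\le1$, the choice $a_b^2=\gamma(\emptyset)/(\nu p_b)$ is feasible in (5) and gives
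$$J(\emptyset)\le(1+\omega/2)\,\gamma(\emptyset)/\nu.\tag{7}$$
Note that $\theta^-(f)\ge1/J(\emptyset)$.

(a) The upper bound follows from (6) and Lemma 2.1(c). For $f_d$ and $R=\emptyset$, the choice $a_0=a_1=a$ with $a^2=4/(4^d-4)$ is feasible. Thus $1/J(\emptyset)\ge1/\phi(a)\ge2/a^2-1=\frac124^d-3$.

(b) Here $\gamma(\emptyset)=4^{-d}$, $\nu\sim2^{-d/2}$, and $\omega\to0$. So (7) gives $J(\emptyset)\le(1+o(1))2^{-3d/2}$. For every $R\subsetneq\mathrm{rel}(f)$ we have $\gamma(R)\ge4^{-d}$ and $p_{v0}p_{v1}\le\nu^2$. So (6) gives $J(R)\ge4^{-d}/\nu$.

(c) Here $\nu=\frac12$, and $\hat f(\{i\})^2=4^{-d}\binom{d-1}{(d-1)/2}^2\sim1/(2\pi d)$ for every relevant $i$. Apply (6) and (7).

(d) Choose $f:\{0,1\}^d\to\{0,1\}$ uniformly at random and fix $0<\epsilon<1$. Each $G_i=2^{d/2+1}\hat f(\{i\})$ is a sum of $2^d$ independent signs, normalized to variance one. By Hoeffding's inequality, with probability $1-o(1)$ we have $\max_iG_i^2\le(2+2\epsilon)\ln d$ and $\nu=\frac12-o(1)$. Then (7) gives $J(\emptyset)\le(1+\epsilon+o(1))2^{-d}\ln d$.

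It remains to show that, with probability $1-o(1)$,
$$2^{|R|+1}\gamma(R)\ge(1-\epsilon)2^{-d}\ln d\qquad\text{for all }R\subsetneq[d].\tag{8}$$
This implies $\mathrm{rel}(f)=[d]$ and $\kappa(f)=0$, and by (6) it gives the matching lower bound on all $J(R)$.

Let $t=\sqrt{(2-2\epsilon)\ln d}$, and let $q=d^{-1+\epsilon-o(1)}$ be the standard normal tail probability at $t$. By the Berry–Esseen theorem, $\Pr[G_i>t]=q+O(2^{-d/2})$. For $i\ne j$, the variables $(G_i\pm G_j)/\sqrt2$ are independent normalized sums of $2^{d-1}$ signs each. Applying the same theorem to one after the other gives $\Pr[G_i>t,\,G_j>t]=q^2+O(2^{-d/2})$. By Chebyshev's inequality, more than $2\log_2d$ of the $G_i$ exceed $t$ with probability $1-o(1)$. The last inequality of (6) now yields (8) for $|R|\le2\log_2d$.

For each $R\subsetneq[d]$ of size $s>2\log_2d$, fix one $i\in[d]\setminus R$. The $2^s$ values $g_v$ are independent, with $\mathbb Eg_v^2=2^{s-d}/4$ and $\mathbb Eg_v^4\le3(\mathbb Eg_v^2)^2$. By the Paley–Zygmund inequality, $g_v^2\ge2^{s-d}/8$ with probability at least $1/12$. By Fact 2.1, this holds for at least $2^s/24$ values of $v$, except with probability $e^{-d^2/96}$. In that case $2^{s+1}\gamma(R)\ge2^{s-d}/96\ge d^22^{-d}/96$. A union bound over the at most $2^d$ sets $R$ proves (8). □

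### 5.3 Greedy Succeeds with Probability $\Theta(n^{-\kappa(f)})$

We begin with the upper bound. The comparison of a zero-gain variable with the irrelevant variables by symmetry goes back to [6], and a related coupling for trees appears in [13]. To gain a factor of order $1/n$ for *each* seed, we use an induction that turns the seeds into irrelevant variables one at a time.

**Theorem 5.4.** *Let $\kappa=\kappa(f)\ge1$ and $\lambda\ge1$. For every sample size, GREEDY is $\lambda$-successful with probability at most*
$$\frac1{\kappa!}\Bigl(\frac{\lambda d^2}{n-d+1}\Bigr)^{\kappa}.$$

*Proof.* Consider the run on $[n]$ and put $C_0=\mathrm{cl}(\emptyset)$. For $r=1,\dots,\kappa$, let $t_r$ be the first round that selects a relevant variable $j_r$ outside $C_{r-1}$, and put $C_r=\mathrm{cl}(\{j_1,\dots,j_r\})$. These rounds exist because $C_r\ne\mathrm{rel}(f)$ for $r<\kappa$. If GREEDY is $\lambda$-successful, then $t_1<\dots<t_\kappa\le\lambda d$. There are at most $(\lambda d^2)^\kappa/\kappa!$ such sequences $(t_r,j_r)_r$. We fix one, and with it the sets $C_r$, and show that it occurs with probability at most $(n-d+1)^{-\kappa}$.

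Call a set $H$ of variables outside $C_r$ *$r$-free* if its columns are independent and uniform, and jointly independent of the labels and the columns in $C_r$. For such $H$, let $A_r(H)$ be the following event about the run on $C_r\cup H$:

> For each $\ell\le r$, round $t_\ell$ selects $j_\ell$, and all earlier rounds select variables from $C_{\ell-1}\cup H$.

Its probability depends on $H$ only through $|H|$. Denote it by $w_r(|H|)$, so that $w_0\equiv1$. The set of irrelevant variables is $\kappa$-free. By Lemma 3.2(a), the fixed sequence occurs with probability at most $w_\kappa(n-d)$.

Let $r\ge1$ and let $H$ be $r$-free. Since $C_{r-1}$ is closed and $j_r\notin C_{r-1}$, Lemma 2.1(b) shows that $H'=H\cup\{j_r\}$ is $(r-1)$-free. On $A_r(H)$, the first $t_r$ selections lie in $C_{r-1}\cup H'$. By Lemma 3.2(a), the event $A_{r-1}(H')$ then occurs, and the run on $C_{r-1}\cup H'$ selects $j_r$ in round $t_r$.

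The event $A_{r-1}(H')$ and the distribution of this run are invariant under permutations of $H'$. Hence the events "$A_{r-1}(H')$ occurs and round $t_r$ selects $j$", for $j\in H'$, are disjoint and equally likely. It follows that
$$w_r(|H|)\le\frac{w_{r-1}(|H|+1)}{|H|+1}.$$
Applying this for $r=\kappa,\dots,1$ gives $w_\kappa(n-d)\le(n-d+1)^{-\kappa}$. □

The exponent is attained for every concept. The difficulty is that the relevant columns are dependent given the labels. A chance event that favors a good seed may therefore favor a bad one as well. We control this by asking earlier seeds to be luckier than later ones.

**Theorem 5.5.** *Let $\kappa=\kappa(f)\ge1$ and $\delta=\frac14(4d)^{-\kappa(\kappa+1)/2}\,n^{-\kappa}$. If $m\ge M(d,n,\delta)$, then GREEDY succeeds with probability at least $\delta$.*

*Proof.* Choose $j_1,\dots,j_\kappa$ with closure $\mathrm{rel}(f)$, and put $C_r=\mathrm{cl}(\{j_1,\dots,j_r\})$ for $0\le r\le\kappa$. By the minimality of $\kappa$, we have $j_r\notin C_{r-1}$. Let $\mathcal F(C)$ be the $\sigma$-field generated by the labels and by the columns and priorities of the variables in $C$.

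For $r\in[\kappa]$ and $j\notin C_{r-1}$, imagine a new variable with an independent uniform column and priority. Let $Y_{r,j}$ be the probability, over this new variable only, that its key at $C_{r-1}$ exceeds the key of $j$. If $Y_{r,j}<Y_{r,j'}$, then $j$ has a larger key than $j'$ at $C_{r-1}$. We need two further properties.

1. $Y_{r,j}$ is measurable with respect to $\mathcal F(C_{r-1}\cup\{j\})$.
2. If $C\supseteq C_{r-1}$ is closed and $j\notin C$, then $Y_{r,j}$ is uniform on $[0,1]$ and independent of $\mathcal F(C)$.

The first is immediate. For the second, Lemma 2.1(b) shows that, given $\mathcal F(C)$, the key of $j$ has the same distribution as the key of the new variable. Because of the priorities, this distribution has no atoms.

Put $\tau=1/(4d)$ and $\alpha_r=\tau^{\kappa-r+1}/n$. Let $G_r$ be the event $Y_{r,j_r}\le\alpha_r$, and let $G=\bigcap_rG_r$. Applying properties 1 and 2 along the chain $C_0\subset\dots\subset C_\kappa$ gives
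$$\Pr[G]=\prod_r\alpha_r=4\delta .$$

Call $j\notin C_{r-1}$ an *$r$-rival* if $\mathrm{cl}(C_{r-1}\cup\{j\})\ne C_r$. For an $r$-rival $j$, let $D_{r,j}$ be the event $Y_{r,j}\le\alpha_r$. We bound $\Pr[D_{r,j}\mid G]$ in three cases.

*Case 1: $j$ is irrelevant.* Property 2 with $C=\mathrm{rel}(f)$ gives $\Pr[D_{r,j}\mid G]=\alpha_r$.

*Case 2: $j\in C_r$.* The set $C'=\mathrm{cl}(C_{r-1}\cup\{j\})$ is a proper subset of $C_r$, so $j_r\notin C'$. Insert $C'$ into the chain between $C_{r-1}$ and $C_r$. Properties 1 and 2 again give $\Pr[D_{r,j}\mid G]=\alpha_r$.

*Case 3: $j\in C_\ell\setminus C_{\ell-1}$ for some $\ell>r$.* The event $D_{r,j}$ belongs to $\mathcal F(C_\ell)$ and is independent of $\mathcal F(C_{\ell-1})$. It can therefore take the place of $G_\ell$ in the computation of $\Pr[G]$:
$$\Pr[D_{r,j}\cap G]\le\Pr\Bigl[D_{r,j}\cap\bigcap_{k\ne\ell}G_k\Bigr]=\frac{\alpha_r}{\alpha_\ell}\Pr[G]=\tau^{\ell-r}\Pr[G].$$

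Summed over all $r$ and $j$, Cases 1 and 2 contribute at most $\sum_rn\alpha_r\le\tau/(1-\tau)$. Case 3 contributes at most $\tau/(1-\tau)$ for each relevant $j$. The total is at most $(d+1)/(4d-1)<\frac12$, since $\kappa\ge1$ implies $d\ge2$.

Thus, with probability at least $2\delta$, the event $G$ occurs and none of the events $D_{r,j}$ does. With probability at least $\delta$, the conclusions of Lemma 4.1 hold as well. Assume all this and follow the run on $[n]$.

If the current set $R\subseteq\mathrm{rel}(f)$ is not closed, the selected variable has positive gain and so lies in $\mathrm{cl}(R)$. Hence the run proceeds from $R$ to exactly $\mathrm{cl}(R)$. If $R=C_{r-1}$, then $j_r$ has a larger key than every $r$-rival. So the selected variable $j$ satisfies $\mathrm{cl}(R\cup\{j\})=C_r$. The run therefore passes through $C_0,C_1,\dots,C_\kappa=\mathrm{rel}(f)$, and Lemma 3.2(b) applies. □

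For fixed $f$, the sample size in Theorem 5.5 is $(\sqrt{1/2}+7\sqrt\kappa+o(1))^2\,4^d\ln n$. We obtain the following characterization.

**Corollary 5.3.** *Fix a concept $f$ and $\lambda\ge1$. Let $n\to\infty$ and $m\ge60\max\{1,\kappa(f)\}\,4^d\ln n$. The probability that GREEDY is $\lambda$-successful tends to $1$ if $\kappa(f)=0$, and it is $\Theta(n^{-\kappa(f)})$ otherwise. The implied constants depend only on $d$ and $\lambda$.*

## 6 Concluding Remarks

### 6.1 Other Selection Rules

The proofs of Theorems 5.2 and 5.4 do not use the formula for the score. They need only that the score is computed from the labels, the selected columns, and the candidate's own column, without regard to the names of the variables. Both theorems therefore also hold for forward selection by information gain or Gini impurity. For the purpose of selecting exactly the relevant variables, no rule of this kind improves on the worst-case threshold $\frac124^d\ln n$ or on the exponent $\kappa(f)$.

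For particular classes, however, GREEDY can be far from optimal. A monomial is identified from $O(2^d\ln n)$ examples by keeping the variables that are constant on the positive examples. By Corollary 5.2(b), GREEDY needs about $2^{3d/2}\ln n$.

### 6.2 Open Problems

If $\theta^-(f)<\theta^+(f)$, Theorem 5.3 makes no claim between the two values. The behavior there depends on how sampling fluctuations resolve exact ties between gains. The theorem also keeps $f$ fixed, and a version for growing $d$ would be of interest.

Finally, the questions of [6] about non-uniform distributions and about variants that select parities of several variables are not addressed here. Example 2.1 suggests that the answers should be phrased in terms of closed sets instead of chains.

## References

[1] Emmanuel Abbe, Enric Boix-Adserà, and Theodor Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. In *COLT 2022*, volume 178 of *Proc. Mach. Learn. Res.*, 2022.

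[2] Tatsuya Akutsu and Feng Bao. Approximating minimum keys and optimal substructure screens. In *COCOON '96*, volume 1090 of *Lecture Notes in Comput. Sci.*, pages 290–299, 1996.

[3] Tatsuya Akutsu, Satoru Miyano, and Satoru Kuhara. A simple greedy algorithm for finding functional relations: Efficient implementation and average case analysis. *Theoret. Comput. Sci.*, 292(2):481–495, 2003.

[4] Hussein Almuallim and Thomas G. Dietterich. Learning Boolean concepts in the presence of many irrelevant features. *Artificial Intelligence*, 69(1–2):279–305, 1994.

[5] Jan Arpe. *Learning Concepts with Few Unknown Relevant Attributes from Noisy Data*. Dissertation, Universität zu Lübeck, 2006.

[6] Jan Arpe and Rüdiger Reischuk. When does greedy learning of relevant features succeed? A Fourier-based characterization. *Electronic Colloquium on Computational Complexity*, Report TR06-065, 2006.

[7] Kiarash Banihashem, MohammadTaghi Hajiaghayi, and Max Springer. Optimal sparse recovery with decision stumps. arXiv:2303.04301, 2023.

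[8] Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[9] Daiji Fukagawa and Tatsuya Akutsu. Performance analysis of a greedy algorithm for inferring Boolean functions. *Inform. Process. Lett.*, 93(1):7–12, 2005.

[10] Christopher Genovese, Jiashun Jin, and Larry Wasserman. Revisiting marginal regression. arXiv:0911.4080, 2009.

[11] Daniel Hsu, Sham M. Kakade, and Tong Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17(52):1–6, 2012.

[12] Vasilis Syrgkanis and Manolis Zampetakis. Estimation and inference with trees and forests in high dimensions. arXiv:2007.03210, 2020.

[13] Yan Shuo Tan, Jason M. Klusowski, and Krishnakumar Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.
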